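# APERIODIC TILINGS AND THE LEVEL SETS OF RELAXED SUPREMAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(u)=\operatorname{ess\,sup}f(\nabla u)$, where $u$ maps a bounded Lipschitz domain in $\mathbb R^n$ into $\mathbb R^m$ and $f$ is continuous and coercive. The level sets of the lower semicontinuous envelope of $F$ are limits of level sets of $F$ at slightly greater heights. We show that for $n\ge2$ and $m\ge10$, periodic oscillations do not in general describe these limits. To each finite set of Wang tiles we attach a Lipschitz, coercive, semialgebraic $f$. The functional $F$ is lower semicontinuous exactly when the tiles do not tile the plane, whereas $f$ passes Morrey's test against all periodic, or all almost periodic, perturbations exactly when there is no periodic tiling. In these dimensions it follows that the periodic cell formula fails at some matrix for an open dense set of $f$, that lower semicontinuity is undecidable, and that a computable $f$ can have a noncomputable relaxation.

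## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $f:\mathbb R^{m\times n}\to\mathbb R$ be continuous and *coercive*, meaning that $f(X)\to\infty$ as $|X|\to\infty$. The associated *supremal functional* on $C(\overline\Omega;\mathbb R^m)$ is

$$F(u)=\operatorname*{ess\,sup}_{x\in\Omega}f(\nabla u(x))$$

for Lipschitz $u$, and $+\infty$ otherwise. Its *level set* $\operatorname{lev}(F,\alpha)=\{u:F(u)\le\alpha\}$ consists of the solutions of the pointwise constraint $\nabla u\in\operatorname{lev}(f,\alpha)$.

Beer, Rockafellar and Wets [BRW] showed that, for lower semicontinuous functions on a separable metrizable space, the level sets of an epi-limit are limits of level sets taken at suitably moving heights. For the lower semicontinuous envelope $\overline F$, which is the epi-limit of a constant sequence, the corresponding formula is (cf. [W])

$$\operatorname{lev}(\overline F,\alpha)=\bigcap_{\alpha'>\alpha}\operatorname{cl}\operatorname{lev}(F,\alpha').$$

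We ask how much the freedom to raise the height achieves. Does it allow these limits to be described by periodic oscillations, or to be computed at all?

For a matrix $A$, let $f^{\rm rel}(A)$ be the value of $\overline F$ at the map $x\mapsto Ax$, and put

$$f^{\rm per}(A)=\inf_\psi\ \operatorname*{ess\,sup}_{\mathbb R^n}f(A+\nabla\psi).$$

Here $\psi$ ranges over the Lipschitz maps that are periodic with respect to some lattice. Define $f^{\rm ap}$ in the same way with almost periodic Lipschitz $\psi$. The maps $Ax+\psi(ix)/i$, $i=1,2,\dots$, show that

$$f^{\rm rel}\le f^{\rm ap}\le f^{\rm per}\le f.$$

For integral functionals with the usual growth, periodic maps both decide lower semicontinuity and give the relaxation [D]. The reason is that any oscillation can be made periodic by altering it on a set of small measure. A pointwise constraint does not permit such an alteration.

When $m=1$ or $n=1$, $F$ is lower semicontinuous exactly when the level sets of $f$ are convex (see [PZ]). In general the criterion is the *strong Morrey quasiconvexity* of Barron, Jensen and Wang [BJW], which is close to a restatement of lower semicontinuity at affine maps. Two simpler necessary conditions have been studied. *Weak Morrey quasiconvexity* uses compactly supported $\psi$ [BJW]. Its periodic version [AP, RZ2], imposed for all lattices, is the equality $f=f^{\rm per}$. The first condition is not sufficient in general [Tr, RZ1], and [RZ2] asks whether continuity or coercivity closes the gap. To our knowledge it was not known whether the second suffices for continuous coercive $f$.

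Our main result says that, for $n\ge2$ and $m\ge10$, a constraint on the gradient alone can enforce the rules of any set of Wang tiles, and continues to do so when the height is raised. It follows that even $f=f^{\rm ap}$ does not imply lower semicontinuity. In the same dimensions, $f^{\rm rel}\ne f^{\rm ap}$ for an open dense set of $f$, and no algorithm approximates $f^{\rm rel}(0)$ for all coercive polynomials $f$ with rational coefficients.

The construction starts from a complex form of Šverák's three-wave example [S; M, §4.7]. The closest work we know is the preprint [G, §§16–17], where a rigid system of four waves and a blow-up of local averages are used to exclude an oscillation under a uniform constraint. That obstruction concerns affine boundary values, and we claim no priority for the part of our result that involves only compactly supported test maps. Tilings have been used before to force nonperiodic ground states [R] and to prove undecidability in lattice models [CPW]. Here no lattice or length scale is given, so the constraint must create both.

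## 2. BACKGROUND MATERIAL

A *tile set* is a set $\tau=\{1,\dots,N\}$ together with colour maps $\chi_1^\pm,\chi_2^\pm:\tau\to\{1,\dots,4N\}$. A *tiling* of a subset of $\mathbb Z^2$ is a map $t$ from that subset to $\tau$ such that

$$\chi_j^+(t(p))=\chi_j^-(t(p+e_j))\qquad(j=1,2)$$

whenever both sides are defined. A tiling of $\mathbb Z^2$ is *periodic* if it has two linearly independent periods.

Let $\mathbf T(X)$ list the entries and the $2\times2$ minors of $X$. A finite convex function of $\mathbf T(X)$ will be called *polyconvex*. *Semialgebraic* sets and functions are always defined over $\mathbb Q$. A bounded continuous map $\psi$ on $\mathbb R^n$ is *almost periodic* if its translates are relatively compact in the supremum norm.

We use the following known facts.

(a) If $g$ is polyconvex, $u_i\to u$ locally uniformly with uniformly bounded gradients, and $g(\nabla u_i)\le\alpha$ a.e., then $g(\nabla u)\le\alpha$ a.e. This follows from the weak* continuity of minors [D].

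(b) (Nečas) If $Q$ is an open box and $t\in L^2(Q)$ has mean $t_Q$, then $\|t-t_Q\|_{L^2(Q)}\le C_Q\|\nabla t\|_{H^{-1}(Q)}$ [Te, Chapter I, Proposition 1.2].

(c) A tile set that tiles arbitrarily large squares tiles the plane, by a diagonal argument. No algorithm decides whether a tile set tiles the plane [B]. Some tile sets tile the plane but have no periodic tiling [B], and eleven tiles suffice [JR].

(d) Quantifiers can be eliminated effectively from first-order formulas over the ordered field of reals. In particular, sentences are decidable [Ta].

(e) If $\psi$ is almost periodic and $\eta>0$, then $\{h:\|\psi(\cdot+h)-\psi\|_\infty<\eta\}$ is *relatively dense*: it meets every ball of some fixed radius. To see this, take a finite $\eta$-net of translates.

We next recall Šverák's example. Put

$$\xi_1=e_1,\quad\xi_2=e_2,\quad\xi_3=-e_1-e_2,\qquad T=\{z\in\mathbb C^3:|z_1|=|z_2|=|z_3|=1,\ z_1z_2z_3=1\}.$$

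Regard the first six rows of a real matrix $X$ as three complex rows $X_1,X_2,X_3$, and set

$$z_j(X)=\frac{X_j\cdot\xi_j}{|\xi_j|^2},\qquad d_{jk}(X)=X_{j1}X_{k2}-X_{j2}X_{k1}.$$

With $(j,k,l)$ running over the cyclic permutations of $(1,2,3)$, define the polyconvex function

$$q(X)=\max_{(j,k,l)}\max\bigl\{|X_j-z_j\xi_j|,\ |z_j|-1,\ |d_{jk}-\bar z_l|\bigr\}.$$

If $X_j=z_j\xi_j$ for all $j$, then $d_{jk}=z_jz_k$ for cyclic $(j,k,l)$. The equations $z_jz_k=\bar z_l$ imply $|z_l|^2=z_1z_2z_3$ for each $l$. Hence $q(X)=0$ exactly when $X_j=z_j\xi_j$ for all $j$ and $z\in T\cup\{0\}$.

The waves $u_j=-ie^{i\xi_j\cdot x}$ satisfy $q(\nabla u)=0$, and the phases of $z_1(\nabla u)$ and $z_2(\nabla u)$ mark out a square grid. We shall write tiles on this grid. The difficulty is that an approximate solution with a fixed error may contain arbitrarily many cells. Its wavelength can drift, and we must prove that the wavelength cannot shrink to zero and let the grid end.

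## 3. THE MAIN RESULT

**Theorem 3.1.** *Let $n\ge2$ and $m\ge10$. There is an algorithm that assigns to each tile set $\tau$ a nonnegative, Lipschitz, coercive, semialgebraic function $f_\tau$ on $\mathbb R^{m\times n}$, with $f_\tau(0)=1$, such that the following hold.*

(1) *If $\tau$ tiles the plane, then $f_\tau^{\rm rel}(0)=0$. Otherwise the supremal functional of $f_\tau$ is lower semicontinuous.*

(2) *If $\tau$ has a periodic tiling, then $f_\tau^{\rm per}(0)=0$. Otherwise $f_\tau^{\rm ap}=f_\tau^{\rm per}=f_\tau$ everywhere.*

We take $m=10$. For larger $m$, append zero rows to the matrices in the sets $K_\tau$ and $M_\tau$ below; the proof is unchanged. Maps are written $u=(u_1,u_2,u_3,v,w)$, with values in $\mathbb C^3\times\mathbb R^2\times\mathbb R^2$, and matrices are written $X=(X_1,X_2,X_3,Y,Y')$. Let $P\in\mathbb R^{2\times n}$ be the projection onto the first two coordinates. We identify $\mathbb R^2$ with $\operatorname{span}(e_1,e_2)$ and call its translates *horizontal planes*. Constants $C$, and those implicit in $O(\cdot)$, depend only on $n$.

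Consider the relatively open subsets of $T$

$$V=\{\operatorname{Re}z_1>0,\ \operatorname{Re}z_2>0\},$$

$$E_1=\{\operatorname{Re}z_1<\tfrac12,\ \operatorname{Re}z_2>\tfrac34\},\qquad E_2=\{\operatorname{Re}z_2<\tfrac12,\ \operatorname{Re}z_1>\tfrac34\}.$$

Let $L$ be a large absolute integer. Define $K_\tau$ to be the set of matrices with $X_j=z_j\xi_j$, $z\in T$, and $|Y|,|Y'|\le LN$, that obey three rules:

(i) if $z\in V$, then $Y=tP$ for some $t\in\tau$;

(ii) if $z\in E_1\cup E_2$, then $Y'=\chi P$ for some $\chi\in\{1,\dots,4N\}$;

(iii) if $z\in V\cap E_j$ and $\pm\operatorname{Im}z_j>0$, then $\chi=\chi_j^\pm(t)$.

The rules impose closed conditions over open sets, so $K_\tau$ is compact. It is also nonempty and semialgebraic. Put

$$M_\tau=K_\tau\cup\{X:X_1=X_2=X_3=0,\ |Y|,|Y'|\le LN\},$$

$$g_\tau(X)=\operatorname{dist}\bigl(\mathbf T(X),\operatorname{conv}\mathbf T(M_\tau)\bigr).$$

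The function $g_\tau$ is polyconvex, locally Lipschitz, coercive and semialgebraic.

**Lemma 3.2.** *The zero set of $g_\tau$ is $M_\tau$. If $\tau$ tiles the plane, there is a bounded Lipschitz map $u$ on $\mathbb R^n$ with $\nabla u\in K_\tau$. If $\tau$ has a periodic tiling, $u$ can be taken periodic.*

*Proof.* Suppose $g_\tau(X)=0$. Then $\mathbf T(X)=\int\mathbf T\,d\nu$ for a probability measure $\nu$ on $M_\tau$. Jensen's inequality gives $q(X)=0$ and $|Y|,|Y'|\le LN$. If $z(X)=0$, then $X\in M_\tau$.

Otherwise $z(X)\in T$. Each $z_j(X)$ is then an extreme point of the unit disc, so $z$ is constant $\nu$-a.e. If this constant lies in $V$, rule (i) holds $\nu$-a.e., and the leading minor of $Y$ gives $\int t^2d\nu=(\int t\,d\nu)^2$. Hence $t$ is constant. The same argument applies to $\chi$ on $E_1\cup E_2$. Therefore $X$ obeys (i)–(iii).

Now let $t$ be a tiling, and take $u_j=-ie^{i\xi_j\cdot x}$. In the variable $Px$, the condition $z\in V$ defines squares centred at the points $2\pi p$, $p\in\mathbb Z^2$. The condition $z\in E_j$ defines rectangles centred at $2\pi p+\pi e_j$. The squares are uniformly separated from one another, and so are the rectangles. On these sets put, respectively,

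$$v=t(p)(Px-2\pi p),\qquad w=\chi_j^+(t(p))(Px-2\pi p-\pi e_j).$$

Extend $v$ and $w$ using translates of fixed cutoff functions. They are bounded, and their gradients have norm at most $LN$ if $L$ is large. Rule (iii) follows from the matching of colours. A periodic tiling gives a periodic map. $\square$

To read a tiling from an approximate solution, we first locate its wavelength. Choose a smooth radial probability density $\kappa$ supported in the unit ball, and put $\hat\kappa(s)=\int e^{isy_1}\kappa(y)\,dy$. This function is real and even, has $\hat\kappa''(0)<0$, has modulus less than $1$ away from $0$, and vanishes at infinity. After concentrating $\kappa$ by a dilation, we may therefore assume that

$$\gamma:=\hat\kappa(1)\in(\tfrac12,1),\qquad\hat\kappa'(1)<0,\qquad|\hat\kappa(s)|=\gamma\ \text{ only for }s=\pm1.\tag{3.1}$$

For a Lipschitz map $u$ define

$$a_j(x,r)=\int(\partial_ju_j)(x+ry)\kappa(y)\,dy\quad(j=1,2),\qquad b(x,r)=\int(\partial_1v_1)(x+ry)\kappa(y)\,dy.$$

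These functions are smooth. By integration by parts, changing $u$ by at most $\eta$ changes them by at most $C\eta/r$. Put $R_0=7+2\sqrt n$.

**Lemma 3.3.** *There are $R>R_0$ and $\varepsilon_1>0$, depending only on $n$, with the following property. Suppose that $q(\nabla u)\le\varepsilon\le\varepsilon_1$ a.e. in $B(x,Rr)$ and that $|a_1(x,r)|=\gamma$. Then $a_2(x,r)\ne0$, and there is a sign $\sigma=\pm1$ such that*

$$\int_{B(0,R_0)}\Bigl|(\partial_ju_j)(x+ry)-\frac{a_j(x,r)}{|a_j(x,r)|}e^{i\sigma y_j}\Bigr|^2dy\le C\varepsilon\qquad(j=1,2).$$

*Proof.* Rescale so that the ball is $B(0,R)$, and write $z_j=z_j(\nabla u)$ and $a_j=a_j(0,1)$. For distributions, write $G\approx H$ if $|\langle G-H,\varphi\rangle|\le C\varepsilon\|\varphi\|_{C^d}$ for all test functions supported in a ball about the origin, where $d$ is an absolute constant. Each of the finitely many steps below may increase $C$ and $d$ and divide the radius by an absolute factor. We choose $R$ so that the last radius exceeds $2R_0$.

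Define

$$U_1(s)=u_1(se_1),\qquad U_2(s)=u_2(se_2),\qquad U_3(s)=u_3(-se_1).$$

Their derivatives $g_j=U_j'$ are bounded by $C$. In unit directions orthogonal to $\xi_j$, the derivatives of $u_j$ have modulus at most $\varepsilon$. Thus $u_j(x)=U_j(\xi_j\cdot x)+O(\varepsilon)$, and

$$z_j\approx g_j(\xi_j\cdot x).$$

Use the identity $\partial_1G\,\partial_2H-\partial_2G\,\partial_1H=\partial_1(G\partial_2H)-\partial_2(G\partial_1H)$ to replace the two factors of a minor one at a time. This gives $d_{jk}(\nabla u)\approx g_j(\xi_j\cdot x)g_k(\xi_k\cdot x)$ for cyclic $(j,k,l)$. Since $|d_{jk}-\bar z_l|\le\varepsilon$, we obtain

$$g_j(s)g_k(t)\approx\overline{g_l(-s-t)}\qquad\text{whenever }\{j,k,l\}=\{1,2,3\}.\tag{3.2}$$

Applying $\partial_s-\partial_t$ yields $g_1'(s)g_k(t)\approx g_1(s)g_k'(t)$ for $k=2,3$. Test in $s$ against the one-dimensional marginal $\kappa_1$ of $\kappa$. The number $\int g_1\kappa_1=a_1+O(\varepsilon)$ has modulus at least $\gamma/2$, so

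$$g_k'\approx\mu g_k,\qquad\mu=-\frac{\int g_1\kappa_1'}{\int g_1\kappa_1}=O(1).$$

Hence $(e^{-\mu t}g_k)'\approx0$. Every test function of integral zero is the derivative of a test function. It follows that

$$g_k(t)\approx\omega_ke^{\mu t}\qquad(k=2,3)$$

for constants $\omega_k=O(1)$.

Now (3.2) with $l=1$ gives $g_1(s)\approx\omega_1e^{-\bar\mu s}$, where $\omega_1=\overline{\omega_2\omega_3}$. Testing against $\kappa_1$ shows that $|\omega_1|\ge1/C$, and therefore $|\omega_2|,|\omega_3|\ge1/C$. Substitute these exponentials in (3.2) with $l=3$ and divide by the right side. The result is

$$|\omega_2|^2e^{2t\operatorname{Re}\mu}\approx1.$$

Differentiation gives $\operatorname{Re}\mu=O(\varepsilon)$, and then $|\omega_2|=1+O(\varepsilon)$. The same holds for $\omega_3$, and hence for $\omega_1$.

Normalize the $\omega_j$ to have modulus one and put $\lambda=\operatorname{Im}\mu$. Then $z_j\approx\omega_je^{i\lambda x_j}$ for $j=1,2$, so that $a_j=\omega_j\hat\kappa(\lambda)+O(\varepsilon)$. By (3.1), $\lambda=\sigma+O(\varepsilon)$ for a sign $\sigma$. Consequently $a_2\neq0$ and

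$$z_j\approx\zeta_j:=\frac{a_j}{|a_j|}e^{i\sigma x_j}\qquad(j=1,2).$$

Finally, $|z_j|\le1+\varepsilon$ implies

$$|z_j-\zeta_j|^2\le3\varepsilon+2\operatorname{Re}\bigl((\zeta_j-z_j)\bar\zeta_j\bigr).$$

Integrate against a nonnegative cutoff equal to $1$ on $B(0,R_0)$, and recall that $z_j=\partial_ju_j$ for $j=1,2$. $\square$

Suppose that $q(\nabla u)\le\varepsilon_1$ a.e. in an open set $G$, and put

$$\Gamma=\{(x,r):r>0,\ \overline B(x,Rr)\subset G,\ |a_1(x,r)|=\gamma\}.$$

Let $(x,r)\in\Gamma$ and $\omega_j=a_j/|a_j|$. Moving derivatives onto the kernel and using Lemma 3.3, we find, with errors $O(\sqrt{\varepsilon_1})$,

$$a_j=\gamma\omega_j,\qquad r\nabla_xa_j=i\sigma\gamma\omega_je_j,\qquad r\partial_ra_j=\hat\kappa'(1)\omega_j.$$

In particular $\partial_r|a_1|<0$ on $\Gamma$ when $\varepsilon_1$ is small. So $\Gamma$ is locally the graph of a smooth function $r(x)$.

A *sheet* is a smooth positive function on an open ball, or on $\mathbb R^n$, whose graph lies in $\Gamma$. By local uniqueness, two sheets that agree at one point agree on their common domain. On a sheet choose smooth phases

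$$\theta_j(x)=\arg a_j(x,r(x)),\qquad\theta=(\theta_1,\theta_2).$$

After decreasing $\varepsilon_1$ we have, in the operator norm,

$$|\nabla r|\le\delta,\qquad|r\nabla\theta-\sigma P|\le\delta,\qquad\delta=10^{-3}.\tag{3.3}$$

The sign $\sigma$ is constant on each sheet. The first inequality alone would allow $r$ to reach zero. The second prevents it.

**Lemma 3.4.** *Let $(x_0,r_0)\in\Gamma$, and suppose that $G$ contains $\overline B(x_0,\rho+R(r_0+\rho))$. Then there is a sheet over $B(x_0,\rho)$ through $(x_0,r_0)$. If $G=\mathbb R^n$, there is such a sheet over $\mathbb R^n$.*

*Proof.* Let $\rho'\le\rho$ be the largest radius for which the sheet exists, and suppose $\rho'<\rho$. By (3.3), $r$ extends continuously to $\overline B(x_0,\rho')$, where $r\le r_0+\rho$.

Suppose that $r(x_*)=0$ at a boundary point $x_*=x_0+\rho'\nu$. Choose a unit vector $\xi\in\mathbb R^2$ orthogonal to $\nu$, and put $\varphi=\sigma\,\xi\cdot\theta$. Then $|r\nabla\varphi-\xi|\le\delta$, so

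$$\nabla\varphi\cdot h\ge\frac{|h|}{2r}\qquad\text{whenever }h\cdot\xi\ge|h|/\sqrt2.\tag{3.4}$$

For $0<s<\rho'$, the point $x_s=x_*-s(\xi+\nu)$ lies in the open ball, and $r(x_s)\le\sqrt2\,\delta s$. By (3.4),

$$-\frac d{ds}\varphi(x_s)\ge\frac1{2\delta s}.$$

Hence $\varphi(x_s)\to+\infty$ as $s\downarrow0$.

On the other hand, $y=x_*+\frac{\rho'}2(\xi-\nu)$ lies in the open ball, and the vector

$$y-x_s=(\tfrac{\rho'}2+s)\xi-(\tfrac{\rho'}2-s)\nu$$

satisfies the condition in (3.4). Thus $\varphi(x_s)\le\varphi(y)$ for every $s$, a contradiction.

So $r>0$ on the closed ball, and its graph there lies in $\Gamma$. Each boundary point is the centre of a small ball carrying a sheet that continues $r$. Two such balls that meet also meet inside $B(x_0,\rho')$, so their sheets agree. By compactness the sheet extends to a larger ball, contrary to the choice of $\rho'$. The last assertion follows by letting $\rho\to\infty$. $\square$

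Replacing $u(x)$ by $-u(-x)$ preserves the constraint and reverses $\sigma$. We may therefore assume $\sigma=1$ on any one given sheet.

By (3.3), the restriction of $\theta$ to a horizontal plane is then strictly monotone, hence injective, and has invertible derivative. Given a unit vector $e\in\mathbb R^2$, lift the path $\theta(x)+se$ to a path $x(s)$ in the horizontal plane through $x$. Along the lift,

$$|x'(s)-r(x(s))e|\le2\delta\,r(x(s)),\qquad e^{-2\delta s}\le r(x(s))/r(x)\le e^{2\delta s}.$$

It therefore exists for $0\le s\le\ell$, provided the domain of the sheet contains $\overline B(x,2\ell e^{2\delta\ell}r(x))$. When $\ell\le2\pi$, its endpoint $\tilde x$ satisfies

$$|\tilde x-x-\ell\,r(x)e|\le\frac{r(x)}{10},\qquad|r(\tilde x)-r(x)|\le\frac{r(x)}{50}.\tag{3.5}$$

Call $x$ a *site* if $\theta(x)\in2\pi\mathbb Z^2$. Put $o_0=0$, $o_1=2\pi e_1$ and $o_2=2\pi e_2$.

**Lemma 3.5.** *There is a rational $\varepsilon_0>0$, depending only on $n$, with the following property. If $\operatorname{dist}(\nabla u,K_\tau)\le\varepsilon_0/N^2$ a.e. in $G$, then $q(\nabla u)\le\varepsilon_1$ a.e. Moreover, let $x$ be a site of a sheet with $\sigma=1$, and put $r=r(x)$. Then there are tiles $t_0,t_1,t_2$ such that $\chi_j^+(t_0)=\chi_j^-(t_j)$ for $j=1,2$, and, for $j=0,1,2$,*

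$$|b(\tilde x,\tilde r)-t_j|<\tfrac14\qquad\text{whenever }|\tilde x-x-ro_j|\le\tfrac r5\text{ and }|\tilde r-r|\le\tfrac r5.$$

*Proof.* Put $\varepsilon=\varepsilon_0/N^2$. Since $q$ involves only the first six rows, $q(\nabla u)\le C\varepsilon$ with $C$ independent of $\tau$. This proves the first assertion for small $\varepsilon_0$.

Choose a measurable $X(y)\in K_\tau$ within $\varepsilon$ of $\nabla u(x+ry)$. By Lemma 3.3 and Chebyshev's inequality,

$$|z_j(X(y))-e^{iy_j}|\le1/100\qquad(j=1,2)$$

on $B(0,R_0)\setminus Z$, where $Z$ has measure at most $C\varepsilon$.

Let $D=(-1.5,1.5)^n$. Let $D_1$ be the box

$$1.1<y_1<2\pi-1.1,\qquad|y_2|<0.5,\qquad|y_i|<1.5\quad(i\ge3),$$

and define $D_2$ by exchanging $y_1$ and $y_2$. Outside $Z$, we have $z\in V$ on each box $D+o_j$, and $z\in E_j$ on $D_j$. Also $\operatorname{Im}z_j>0$ on $D\cap D_j$ and $\operatorname{Im}z_j<0$ on $(D+o_j)\cap D_j$, again outside $Z$.

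Fix $Q=D+o_j$. Let $t(y)$ be the tile given by rule (i), with $t=1$ on $Z$. Then

$$(\nabla v)(x+ry)=t(y)P+E(y),\qquad\|E\|_{L^2(Q)}^2\le CN^2\varepsilon=C\varepsilon_0.$$

The rows on the left are curl-free. Therefore

$$\partial_it=\partial_1E_{1i}-\partial_iE_{11}\quad(i\ne1),\qquad\partial_1t=\partial_2E_{21}-\partial_1E_{22}.$$

Fact (b) gives $\|t-t_Q\|_{L^2(Q)}^2\le C\varepsilon_0$. Let $t_j$ be an integer nearest to $t_Q$. As $t$ is integer valued, $|t-t_j|\le2|t-t_Q|$. Hence $t=t_j$ outside a set of measure at most $C\varepsilon_0$, and

$$\|(\nabla v)(x+r\,\cdot)-t_jP\|_{L^2(Q)}^2\le C\varepsilon_0.$$

For small $\varepsilon_0$ this shows that $t_j\in\tau$. It also gives the estimate for $b$, because $B(\tilde x,\tilde r)\subset x+rQ$.

The same argument for $w$ shows that the colour in rule (ii) is constant on $D_j$ outside a set of measure at most $C\varepsilon_0$. The overlaps $D\cap D_j$ and $(D+o_j)\cap D_j$ have fixed positive measure, so each contains a point outside all the exceptional sets. By rule (iii), this constant colour equals both $\chi_j^+(t_0)$ and $\chi_j^-(t_j)$. $\square$

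We call $t_0$ the *label* of the site $x$. It is the integer nearest to $b(x,r(x))$. Decrease $\varepsilon_0$ so that $\varepsilon_0<\min\{1/10,1-\gamma\}$, and from now on fix $\varepsilon=\varepsilon_0/N^2$.

**Lemma 3.6.** (1) *For each positive integer $\ell$ there is $\rho_\ell>R$ with the following property. If $\operatorname{dist}(\nabla u,K_\tau)\le\varepsilon$ a.e. in $B(x_0,\rho_\ell r_0)$ and $|a_1(x_0,r_0)|=\gamma$, then $\tau$ tiles an $\ell\times\ell$ square.*

(2) *Suppose that $u=Ax+\psi$, where $\psi$ is Lipschitz and almost periodic and $|z_1(A)|<\gamma$. If $\operatorname{dist}(\nabla u,K_\tau)\le\varepsilon$ a.e. in $\mathbb R^n$, then $\tau$ has a periodic tiling.*

*Proof.* (1) By taking $\rho_\ell$ large, we obtain from Lemma 3.4 a sheet over $B(x_0,\rho r_0)$, with $\rho$ as large as we wish. Assume $\sigma=1$. If $|2\pi p-\theta(x_0)|\le20\ell$, lifting gives a unique site $x_p$ in the horizontal plane through $x_0$ with $\theta(x_p)=2\pi p$. These $p$ include an $\ell\times\ell$ square.

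Both $|x_p-x_0|/r_0$ and $r(x_p)/r_0$ are bounded in terms of $\ell$. For large $\rho$, the lift of length $2\pi$ from $x_p$ in the direction $e_j$ therefore exists. By injectivity it ends at $x_{p+e_j}$ whenever that site is defined. By (3.5) and Lemma 3.5, the labels of $x_p$ and $x_{p+e_j}$ match.

(2) Let $\mathcal H$ be the uniform closure of the translates of $\psi$. It is compact. By (a), $q(A+\nabla\phi)\le\varepsilon_1$ a.e. for every $\phi\in\mathcal H$. Write $a_1^\phi$ and $\Gamma^\phi$ for the objects associated with $Ax+\phi$.

Since $a_1^\phi=z_1(A)+O(\|\psi\|_\infty/r)$, there is $r_1$ such that $|a_1^\phi|<\gamma$ for all $r\ge r_1$ and all $\phi$. At almost every $x$, the limit of $|a_1^\psi(x,r)|$ as $r\downarrow0$ is at least $1-\varepsilon>\gamma$. For fixed $r$, the number $\sup_x|a_1^\phi(x,r)|$ is independent of $\phi\in\mathcal H$. Hence every $\Gamma^\phi$ is nonempty.

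By Lemma 3.4, $\Gamma^\phi$ is a union of disjoint sheets over $\mathbb R^n$. These sheets are ordered, so

$$r_\phi(x)=\max\{r:(x,r)\in\Gamma^\phi\}$$

is one of them.

The positive function $\phi\mapsto r_\phi(0)$ is continuous on $\mathcal H$. Upper semicontinuity follows from the continuity of $a_1^\phi(0,r)$ and the bound $r_1$. For lower semicontinuity, note that $|a_1^\phi(0,r)|>\gamma$ when $r$ is slightly less than $r_\phi(0)$, and that this inequality persists for nearby $\phi$.

Now use the sheet $r=r_\psi$, assuming as before that $\sigma=1$, and write $b(x)=b(x,r(x))$. We have shown that $r(x)$, $e^{i\theta_j(x)}$ and $b(x)$ are values at $\psi(\cdot+x)$ of continuous functions on $\mathcal H$. In particular $r\ge r_2$ for some $r_2>0$. By (e) and uniform continuity, there is a relatively dense set $S$ such that for $h\in S$ and all $x$,

$$|\theta(x+h)-\theta(x)-2\pi p(h)|<\tfrac1{20},\qquad|b(x+h)-b(x)|<\tfrac14.\tag{3.6}$$

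Here $p(h)\in\mathbb Z^2$ does not depend on $x$, because $\mathbb R^n$ is connected.

By lifting, $\theta$ maps every horizontal plane bijectively onto $\mathbb R^2$. By the implicit function theorem, each fibre $\theta^{-1}(2\pi p)$ is a smooth graph over $\mathbb R^{n-2}$, and so is connected. On this fibre $b$ is continuous and stays within $1/4$ of the integers. The label is therefore a constant $t(p)$. As in (1), $t$ is a tiling of the plane.

Let $h\in S$ and $\theta(x)=2\pi p$. By (3.6), a lift of length at most $1/20$ leads from $x+h$ to a site $\tilde x$ with $\theta(\tilde x)=2\pi(p+p(h))$. By (3.5) and Lemma 3.5 at $\tilde x$,

$$|b(x+h)-t(p+p(h))|<\tfrac14.$$

Together with (3.6), this gives $|t(p+p(h))-t(p)|<3/4$. Thus $t$ is invariant under $p(h)$.

It remains to show that the vectors $p(h)$ span $\mathbb R^2$. If a unit vector $\xi\in\mathbb R^2$ were orthogonal to all of them, then $\xi\cdot\theta$ would be bounded on $S$. Since $|\nabla\theta|\le2/r_2$ and $S$ is relatively dense, it would be bounded on $\mathbb R^n$. But its derivative in the direction $\xi$ is at least $1/(2r_1)$ everywhere, by (3.3). $\square$

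*Proof of Theorem 3.1.* By Lemma 3.2 and compactness, there is a rational $\beta>0$ such that

$$g_\tau(X)\le\beta\quad\Longrightarrow\quad\operatorname{dist}(X,M_\tau)\le\varepsilon.$$

By (d), we can compute such a $\beta$ from $\tau$, as well as an integer $R_\tau\ge1+\max_{M_\tau}|X|$. Define

$$f_\tau(X)=\max\Bigl\{|X|-R_\tau,\ \min\bigl\{1,\ \max\{g_\tau(X)/\beta,\ 2-3|z_1(X)|\}\bigr\}\Bigr\}.$$

This function is nonnegative, coercive and semialgebraic, and $f_\tau(0)=1$. It is Lipschitz because the inner minimum equals $1$ outside a compact set.

If $g_\tau(X)\le\beta$, then either $|z_1(X)|\le\varepsilon$, or $\operatorname{dist}(X,K_\tau)\le\varepsilon$ and $|z_1(X)|\ge1-\varepsilon$. Consequently

$$\operatorname{lev}(f_\tau,\alpha)=\{g_\tau\le\alpha\beta,\ |z_1|>\varepsilon\}\subset\{\operatorname{dist}(\cdot,K_\tau)\le\varepsilon\}\qquad(0\le\alpha<1).\tag{3.7}$$

In particular the zero set of $f_\tau$ is $K_\tau$. For $\alpha\ge1$ the level set is a ball.

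(1) If $\tau$ tiles the plane, take $u$ from Lemma 3.2. The maps $u(ix)/i$ tend uniformly to zero as the integer $i$ tends to infinity, and their gradients lie in $K_\tau$. Hence $f_\tau^{\rm rel}(0)=0$.

Suppose that $\tau$ does not tile the plane. Let $u^{(i)}\to u$ uniformly on $\Omega$, with $f_\tau(\nabla u^{(i)})\le\alpha$ a.e. We must show that $f_\tau(\nabla u)\le\alpha$ a.e. For $\alpha\ge1$ this follows from convexity. For $\alpha<1$, fact (a) gives $g_\tau(\nabla u)\le\alpha\beta$ a.e. By (3.7), it suffices to exclude a Lebesgue point $x_*$ of $\nabla u$ with $|z_1(\nabla u(x_*))|\le\varepsilon$.

Suppose there is one, and fix $\ell$. Choose $r_*$ so small that $B(x_*,2\rho_\ell r_*)\subset\Omega$ and the average of $u$ satisfies $|a_1(x_*,r_*)|<\gamma$. Fix $i$ so large that the same inequality holds for $u^{(i)}$, and let $a_1$ now refer to $u^{(i)}$. We can choose a Lebesgue point $x_0\in B(x_*,r_*)$ such that

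$$|a_1(x_0,r_*)|<\gamma,\qquad\lim_{r\downarrow0}|a_1(x_0,r)|\ge1-\varepsilon>\gamma.$$

Then $|a_1(x_0,r_0)|=\gamma$ for some $r_0<r_*$. By Lemma 3.6(1), $\tau$ tiles an $\ell\times\ell$ square. As $\ell$ was arbitrary, (c) gives a tiling of the plane, a contradiction.

(2) If $\tau$ has a periodic tiling, Lemma 3.2 gives $f_\tau^{\rm per}(0)=0$.

Suppose that it has none. Let $f_\tau(A+\nabla\psi)\le\alpha$ a.e., where $\psi$ is Lipschitz and almost periodic. Apply (a) to the maps $Ax+\psi(ix)/i$. If $\alpha\ge1$, we obtain $f_\tau(A)\le\alpha$ at once. If $\alpha<1$, we obtain $g_\tau(A)\le\alpha\beta$, while Lemma 3.6(2) gives $|z_1(A)|\ge\gamma>\varepsilon$. Again $f_\tau(A)\le\alpha$, by (3.7). Thus $f_\tau\le f_\tau^{\rm ap}$, and the asserted equalities follow. $\square$

**Example.** Let $\tau$ be the aperiodic set of eleven tiles in [JR], and let $f=f_\tau$. For every matrix $A$ and every almost periodic Lipschitz $\psi$,

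$$f(A)\le\operatorname*{ess\,sup}_{\mathbb R^n}f(A+\nabla\psi).$$

In particular $f$ is weak Morrey quasiconvex, and it satisfies the periodic version of that condition for every lattice. Nevertheless $\overline F(0)=0<1=F(0)$. The zero map is a limit of members of $\operatorname{lev}(F,0)$, yet no periodic oscillation about it satisfies the constraint at any height below $1$.

## 4. THE GENERIC CASE AND THE COMPUTABLE CASE

The failure in this example is stable, and a small copy of it can be placed at the bottom of any coercive function.

**Theorem 4.1.** *Let $n\ge2$ and $m\ge10$. Give the continuous coercive functions on $\mathbb R^{m\times n}$ the topology of uniform convergence. The functions $f$ such that $f^{\rm rel}(A)<f^{\rm ap}(A)$ for some $A$ form an open dense set.*

*Proof.* Changing $f$ by at most $\eta$ changes $f^{\rm rel}$ and $f^{\rm ap}$ by at most $\eta$. This proves openness.

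For density, let $f$ attain its minimum $\mu$ at $A$, and let $\eta>0$. With $\tau$ as in the example, put

$$\tilde f(X)=\max\{f(X),\mu+\eta\}-\eta\Bigl(1-f_\tau\Bigl(\frac{X-A}s\Bigr)\Bigr)^+.$$

Choose $s>0$ so small that $f\le\mu+\eta$ on the support of the last term. Then $|\tilde f-f|\le\eta$, and

$$\operatorname{lev}(\tilde f,\mu+\eta\alpha)=A+s\operatorname{lev}(f_\tau,\alpha)\qquad(0\le\alpha<1).$$

Theorem 3.1 gives $\tilde f^{\rm rel}(A)=\mu$ and $\tilde f^{\rm ap}(A)=\mu+\eta$. $\square$

One might hope to replace the periodic cell formula by some other effective procedure. Our last result rules this out. Call a Lipschitz function on matrices *computable* if an algorithm evaluates it at rational matrices to any prescribed accuracy.

**Theorem 4.2.** *Fix $n\ge2$ and $m\ge10$.*

(1) *No algorithm decides, given a Lipschitz coercive semialgebraic $f$, whether its supremal functional is lower semicontinuous.*

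(2) *No algorithm computes $f^{\rm rel}(0)$ to within $1/4$, given a coercive polynomial $f$ with rational coefficients.*

(3) *There is a single computable, Lipschitz, coercive $f$ for which no algorithm evaluates $f^{\rm rel}$ at rational matrices to any prescribed accuracy.*

*Proof.* (1) This follows from Theorem 3.1(1) and (c).

(2) Given $\tau$, there is a coercive rational polynomial $f$ such that

$$f\ge\min\{f_\tau,1\}-\tfrac18\ \text{ everywhere},\qquad f\le\tfrac18\ \text{ on }K_\tau.$$

Indeed, approximate $\min\{f_\tau,1\}$ to within $1/16$ on $\overline B(0,4R_\tau)$, and add a high power of $|X|^2/(4R_\tau^2)$. By (d), such a polynomial can be found by enumeration. If $\tau$ tiles the plane, Lemma 3.2 gives $f^{\rm rel}(0)\le1/8$. Otherwise Theorem 3.1(1) gives $f^{\rm rel}(0)\ge7/8$. An approximation to within $1/4$ would decide which case holds, contrary to (c).

(3) Enumerate the tile sets effectively as $\tau_1,\tau_2,\dots$, and put

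$$h_k=\min\{1,(2-2f_{\tau_k})^+\}.$$

Each $h_k$ has compact support and equals $1$ on a set with nonempty interior. Using (d), choose recursively rational $A_k$ and $s_k>0$ so that

$$H_k(X)=h_k\bigl((X-A_k)/s_k\bigr)$$

is supported in $\{H_{k-1}=1\}$, or in the unit ball when $k=1$. In the same way choose rational $\eta_k\in(0,2^{-k}]$ so that $\eta_kH_k$ is $2^{-k}$-Lipschitz. Then

$$f(X)=(|X|-1)^+-\sum_{k\ge1}\eta_kH_k(X)$$

is computable, Lipschitz and coercive.

Put $\mu_0=0$ and $\mu_k=-(\eta_1+\dots+\eta_k)$. Because the supports are nested,

$$\operatorname{lev}(f,\mu_{k-1}-\lambda\eta_k)=A_k+s_k\operatorname{lev}(f_{\tau_k},1-\lambda/2)\qquad(0<\lambda\le1).$$

By Theorem 3.1(1), $f^{\rm rel}(A_k)\le\mu_k$ if $\tau_k$ tiles the plane, and $f^{\rm rel}(A_k)\ge\mu_{k-1}$ otherwise. Evaluating $f^{\rm rel}(A_k)$ to within $\eta_k/3$ for every $k$ would therefore contradict (c). $\square$

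The bound $m\ge10$ comes from the six rows that create the grid and the four that carry the tiles. We do not know whether these results hold for $2\le m\le9$.
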